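\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\sC{\mathcal{C}}
\newcommand\sO{\mathcal{O}}
\newcommand\fm{\mathfrak{m}}
\newcommand\fc{\mathfrak{c}}
\newcommand\wt{\widetilde}
\DeclareMathOperator\ord{ord}
\renewcommand\epsilon{\varepsilon}
\renewcommand\phi{\varphi}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem*{Thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Examples}[equation]{Examples}

\begin{document}
\title[Smooth piecewise polynomials and singular curves]
{Positivity of smooth piecewise polynomials and degree bounds on singular curves}
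\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Plaumann showed that non-negative continuous piecewise polynomials on a graph
are weighted sums of squares, with finitely many fixed weights and with degree
bounds. We ask how tightly the pieces can be joined before this fails. For
splines of class $C^r$ on an interval, finitely many weights suffice exactly
when $r$ is zero or odd, and degree bounds exist only for $r=0$. More generally,
we determine all compact semi-algebraic subsets of real curves, with arbitrary
singularities and components, that admit degree bounds. This completes the
classification of the compact sets on which Putinar's theorem can hold with
bounds depending only on the degree.
\end{abstract}
\maketitle

\section*{Introduction}

Let $\Delta$ be a simplicial complex of dimension $1$ with tent functions $T_i$,
and let $\sC^0(\Delta)$ be its algebra of continuous piecewise polynomials.
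Plaumann \cite[Thm.~2.6]{Pl} proved that every non-negative $F\in\sC^0(\Delta)$
has the form $S+\sum S_{ij}T_iT_j$, where $S$ and the $S_{ij}$ are sums of
squares whose degrees are bounded in terms of $\Delta$ and $\deg(F)$. Two things
are asserted here: finitely many \emph{weights} serve for all $F$, and the
degrees are bounded. By contrast, the general bounds for Putinar's
positivstellensatz \cite{Pu} deteriorate as the minimum of $F$ tends to zero.

Continuity is the loosest way of joining polynomial pieces. Splines are usually
required to be differentiable. Likewise, if a polynomial in two variables is
restricted to three segments issuing from a point, the derivatives of the three
pieces satisfy a linear relation. Which ways of joining the pieces preserve
Plaumann's theorem? For splines, the two assertions behave differently
(Thm.~\ref{thm:Splines}):

\begin{Thm*}
Let $\Delta$ be a compact interval with at least one interior knot, and let
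$\sC^r(\Delta)$ be the algebra of piecewise polynomials of class $C^r$ on
$\Delta$. Its non-negative elements form a finitely generated quadratic module
if and only if $r=0$ or $r$ is odd. Degree bounds exist if and only if $r=0$.
\end{Thm*}

Each of these algebras is the coordinate ring of an affine curve $C$, and
positivity refers to a compact semi-algebraic set $K\subset C(\R)$. We say that
$K$ \emph{admits degree bounds} if both assertions hold for some choice of
weights (Def.~\ref{def:Bounds}). Our main result decides this for all $C$ and
$K$. Call an irreducible component $Z$ of $C$ \emph{active} at $p$ if $p$ is a
non-isolated point of $K\cap Z$. For unions of components $X,X'$ with no
component in common, put $(X\cdot X')_p=\dim_\R\sO_{C,p}/(I_X+I_{X'})$. For plane
curves this is the intersection multiplicity. A \emph{real ordinary multiple
point with independent tangents} is a point with completed local ring
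$\R[[x_1,\dots,x_n]]/(x_ix_j\mid i<j)$ for some $n\ge2$.

\begin{Thm*}
Let $C$ be a reduced affine curve over $\R$, and let $K\subset C(\R)$ be compact,
semi-algebraic and Zariski-dense. Then $K$ admits degree bounds if and only if
the following hold at every $p\in K$.
\begin{enumerate}
\item[(I)] If $Z$ is a component active at $p$ and $Z'$ is the union of all other
components, then one of three cases occurs:
\begin{enumerate}
\item[(a)] $Z$ is non-singular at $p$, the point $p$ is an endpoint of $K\cap Z$,
and $(Z\cdot Z')_p\le1$;
\item[(b)] $Z$ is non-singular at $p$, the set $K$ contains a neighbourhood of
$p$ in $Z(\R)$, and $(Z\cdot Z')_p\le2$;
\item[(c)] $Z$ has a real ordinary multiple point with independent tangents at
$p$, the set $K$ contains a neighbourhood of $p$ in $Z(\R)$, and
$(Z\cdot Z')_p\le1$.
\end{enumerate}
\item[(II)] If $Y$ is the union of the components active at $p$ and $Y'$ is the
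union of the others, then $(Y\cdot Y')_p\le1$.
\end{enumerate}
\end{Thm*}

No condition is imposed on singularities outside $K$ or at isolated points of
$K$. For polynomials on a union of segments in the plane, the theorem says that
the letters \textsf{L}, \textsf{T}, \textsf{X} and an asterisk with six arms
admit degree bounds, while the letter \textsf{Y} and an asterisk with eight arms
do not.

\smallskip
In the usual terminology, $K$ admits degree bounds if its saturated preordering
is finitely generated and \emph{stable}. Scheiderer proved that this never
happens for compact sets of dimension at least two \cite{Sch05}, and that it
always happens for compact subsets of non-singular curves \cite{Sch18}. The
theorem above covers the remaining compact sets (Cor.~\ref{cor:Putinar}), and
Plaumann's graphs fall under case (a). Representations without degree bounds are
studied in \cite{Sch03} and \cite{Pl10}. If no weights are allowed, every real
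singularity has to be an ordinary multiple point with independent tangents
\cite[Thm.~3.15]{Pl10}. Case (b) shows that with weights there are degree bounds
beyond this class, for instance on two tangent circles. For certificates with
denominators on singular curves, see \cite{BSV}.

Our proof of sufficiency applies the main theorem of \cite{Sch18} to the
normalization of $C$. It also takes from that paper the use of a real closed
valuation ring, and like that paper it gives no explicit bounds. The idea of
subtracting a square with prescribed values comes from \cite[Lemma~2.6]{Pl10}
and \cite[Lemma~2.8]{Pl}. Necessity is proved mostly by rescaling certificates
near a singular point. That singularities can obstruct certificates through
their tangent vectors was observed by Gouveia and Netzer \cite{GN}, and our lower
bound for splines is modelled on an estimate of Stengle \cite{St}.

\section{Preliminaries}\label{sec:prelim}

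Let $C$ and $K$ be as in the second theorem above. Put $A=\R[C]$ and
$P=\{F\in A\mid F\ge0\text{ on }K\}$. Points of curves are closed points, real
or not. A \emph{certificate} with weights $H_1,\dots,H_m\in P$ is a sum of terms
$H_jG^2$ with $G\in A$.

\begin{Def}\label{def:Bounds}
The set $K$ \emph{admits degree bounds} if there are $H_1,\dots,H_m\in P$ with
the following property. For every finite-dimensional subspace $V\subset A$ there
is a finite-dimensional subspace $W\subset A$ such that each $F\in P\cap V$ is a
sum of terms $H_jG^2$ with $G\in W$.
\end{Def}

After repeating each weight $\dim(W)$ times, all these certificates can be
written as $F=\sum_jH_jG_j^2$ with $G_j\in W$.

\smallskip
Let $\pi\colon\wt C\to C$ be the normalization. Its coordinate ring is
$\wt A=\prod_Z\wt A_Z$, where $Z$ runs through the components of $C$. A union of
components $X$ has an idempotent $e_X\in\wt A$, and $f\in\wt A$ is
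\emph{supported on $X$} if $f=e_Xf$. We identify $\wt A_Z$ with $e_Z\wt A$.

Points of $\wt C$ are called \emph{branches}. A branch is \emph{active} if it is
a non-isolated point of $\pi^{-1}(K)\cap\wt C(\R)$. The active branches form a
compact semi-algebraic set $\wt K$, whose part $\wt K_Z$ on each component is
infinite, and $K\setminus\pi(\wt K)$ is the set of isolated points of $K$. A
component is active at $p$ if and only if it has an active branch over $p$. For
any point $p$ of $C$, let $Y_p$ be the union of the components active at $p$, and
$Y_p'$ the union of the others. For $\beta\in\wt K$, put $k_\beta=1$ if $\beta$
is an endpoint of $\wt K$, and $k_\beta=2$ otherwise. If $f\ge0$ on $\wt K$, then
$\ord_\beta(f)$ is infinite or a multiple of $k_\beta$.

The \emph{conductor} $\fc=\prod_\beta\fm_\beta^{c_\beta}$ is the largest ideal of
$\wt A$ contained in $A$. We have $c_\beta\ge1$ if and only if $\pi(\beta)$ is
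singular. Let $E$ be the finite set consisting of the singular points of $C$ and
the isolated points of $K$. Call $f\in\wt A$ \emph{regular at $p$} if $rf\in A$
for some $r\in A$ with $r(p)\ne0$. Membership in $A$ will always be checked by
the following two rules.
\begin{itemize}
\item An element of $\wt A$ lies in $A$ if and only if it is regular at every
point of $E$.
\item If $f$ is regular at $p$ and $\ord_\beta(f-g)\ge c_\beta$ for all $\beta$
over $p$, then $g$ is regular at $p$.
\end{itemize}

\begin{Prop}\label{prop:Branches}
Conditions {\rm(I)} and {\rm(II)} hold at $p\in K$ if and only if the following
do.
\begin{enumerate}
\item[(B1)] If $Z$ is active and non-singular at $p$, its branch $\beta$ over $p$
satisfies $c_\beta\le k_\beta$.
\item[(B2)] If $Z$ is active and singular at $p$, each of its branches $\beta$
over $p$ is active, with $k_\beta=2$ and $c_\beta=1$.
\item[(B3)] If $F\in A$ and $F(p)=0$, then $e_{Y_p}F$ is regular at $p$.
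\end{enumerate}
\end{Prop}

\begin{proof}
An element of $\wt A_Z$ is regular at $p$ if and only if it lies in the ideal
$J=I_{Z'}\sO_{Z,p}$, whose colength is $(Z\cdot Z')_p$. If $Z$ is non-singular at
$p$, it follows that $c_\beta=(Z\cdot Z')_p$. If $Z$ is singular at $p$, then
$c_\beta=1$ for all its branches over $p$ if and only if $J$ contains the
Jacobson radical of the normalization of $\sO_{Z,p}$. This means that the radical
equals $\fm_{Z,p}$ and that $(Z\cdot Z')_p\le1$. When all these branches are
real, the first property characterizes the singularities in (c). Finally,
$e_{Y_p}F$ is regular at $p$ if and only if $F\in(I_{Y_p}+I_{Y'_p})\sO_{C,p}$, so
(B3) is equivalent to (II).
\end{proof}

Fix an integer $\kappa\ge1$ with $\kappa\ge c_\beta$ for all $\beta$, and write
$f\equiv g$ at $\beta$ if $\ord_\beta(f-g)\ge\kappa$. We need three kinds of
auxiliary functions.

For $p\in E$, choose $\rho_p\in\wt A$ with $\rho_p\equiv1$ at the branches over
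$p$ and $\rho_p\equiv0$ at the branches over $E\setminus\{p\}$. Then
$\rho_p\in A$.

For a union of components $X$, a point $p$ and $n\ge1$, consider the ideal of all
elements of $e_X\wt A$ of order at least $n$ at the branches over $p$. Let
$b_{X,p,n}$ be the sum of the squares of a set of generators. It has order at
least $2n$ at the branches of $X$ over $p$, with equality at the real ones, and
it is positive at all other real branches of $X$.

For $N\ge1$, put $\psi_N(u)=\bigl(1-\frac{u-1}{2N}\bigr)^N$. Then $\psi_N(1)=1$,
and the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:Psi}
0\le u\,\psi_N(u)^2\le1\qquad\text{for }0\le u\le2N+1.
\end{equation}

\smallskip
Let $R=\R^\N/\mathcal U$ for a non-principal ultrafilter $\mathcal U$. This is a
real closed field. The elements bounded by a real number form a valuation ring
$B\subset R$ with residue field $\R$. Write $A_R=A\otimes R$ and
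$\wt A_R=\wt A\otimes R$. Orders at branches, regularity at $p$ and the two rules
above extend to these rings by linearity. An inequality between their elements
``on $K$'' or ``on $\wt K$'' refers to the extension of that set to $R$. Let
$P_R$ be the set of all $F\in A_R$ with $F\ge0$ on $K$.

Call a subset of $A_R$ \emph{tame} if there are finitely many $H_j\in P$ such
that each of its elements is a sum of terms $H_jG^2$ with $G\in A_R$. Note that
the weights are defined over $\R$. A finite sum of tame sets is tame. The
following is an instance of the criterion for stability in \cite{Sch05}.

\begin{Lemma}\label{lem:Ultra}
If $P_R$ is tame, then $K$ admits degree bounds.
\end{Lemma}

\begin{proof}
Use the weights given by tameness, and exhaust $A$ by finite-dimensional spaces
$W_1\subset W_2\subset\cdots$. Suppose that for each $n$ some $F_n\in P\cap V$
has no certificate with squares from $W_n$. The sequence $(F_n)$ defines an
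element of $P_R$. Its certificate has squares from $W_l\otimes R$ for some $l$.
So infinitely many $F_n$ have certificates with squares from $W_l$, a
contradiction.
\end{proof}

Applied to each component of $\wt C$, Scheiderer's theorem on non-singular curves
reads as follows.

\begin{Thm}[{Scheiderer \cite[Thm.~4.3]{Sch18}}]\label{thm:Scheiderer}
For each component $Z$ there are finitely many $h_j\in\wt A_Z$, non-negative on
$\wt K_Z$, such that every element of $\wt A_Z\otimes R$ that is non-negative on
$\wt K_Z$ is a sum of terms $h_jg^2$ with $g\in\wt A_Z\otimes R$.
\end{Thm}

For $f\in\wt A_R$, let $\|f\|_Z\in R$ be the maximum of $|f|$ on $\wt K_Z$. Up to
a factor bounded above and below by positive real numbers, this is the largest
absolute value of a coordinate of $e_Zf$ in an $\R$-basis of $\wt A_Z$. This
follows by transfer from the equivalence of norms in finite dimension.

\section{Positivity in $\R[C]$}\label{sec:main}

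By Prop.~\ref{prop:Branches}, the main result takes the following form.

\begin{Thm}\label{thm:Main}
The set $K$ admits degree bounds if and only if {\rm(B1)}, {\rm(B2)} and
{\rm(B3)} hold at every point of $K$.
\end{Thm}

We begin with three lemmas for sufficiency. The first says that conditions at
inactive branches can be met by functions that are small on $K$.

\begin{Lemma}\label{lem:Small}
Let $F\in P_R$, let $Z$ be a component that is not active at the point $p$, and
let $\delta>0$ be real. There is $U\in\wt A_Z\otimes R$ such that $U\equiv1$ at
the branches of $Z$ over $p$ and $\|F\|_Z\,U^2\le\delta F$ on $\wt K_Z$.
\end{Lemma}

\begin{proof}
We may assume $e_ZF\ne0$. Then $f=e_ZF/\|F\|_Z$ lies in $\wt A_Z\otimes B$ and has
non-zero residue in $\wt A_Z$. Choose $y\in\wt A_Z$ with a pole at every point at
infinity. For large $N$, the function $x=b_{Z,p,\kappa}(1+y^2)^N$ has the same
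property, so $\wt A_Z$ is a finite free $\R[x]$-module. After scaling $x$, we
have $a\le x\le1$ on $\wt K_Z$ for some real $a>0$.

Let $\chi\in B[x]$ be the norm of $f$. Its residue in $\R[x]$ is non-zero. It is
a multiple of $f$ in $\wt A_Z\otimes B$, so $|\chi(x)|\le Mf$ on $\wt K_Z$ for
some real $M$. Write $\chi=\chi_1\chi_2$, where the monic polynomial $\chi_1$
collects the infinitesimal roots of $\chi$ in $R(\sqrt{-1})$. Then $\chi_1$ and
$\chi_2/\chi_2(0)$ lie in $B[x]$, so $\chi_2(0)$ is not infinitesimal. The
residue of $\chi_1$ is a power of $x$, so $\chi_1(x)$ is bounded below on
$\wt K_Z$ by a positive real number. Hence $|\chi_2(x)/\chi_2(0)|\le M'f$ on
$\wt K_Z$ for some real $M'$. Put $U=(1-x)^n\chi_2(x)/\chi_2(0)$. Then $x$
divides $U-1$, and for large $n\in\N$ we have $U^2\le\delta f^2\le\delta f$ on
$\wt K_Z$.
\end{proof}

In the next two lemmas we assume (B1)--(B3) at all points of $K$. In particular,
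every branch $\beta$ of $Y_p$ over $p$ is active and satisfies
$c_\beta\le k_\beta\le2$.

\begin{Lemma}\label{lem:Square}
Let $F\in P_R$ and $p\in E\cap K$. There is $G\in A_R$ with $G^2\le F$ on $K$ and
$G(p)^2=F(p)$.
\end{Lemma}

\begin{proof}
We may assume $F(p)=a^2$ with $a>0$. We construct $G\in\wt A_R$, one component at
a time, such that $G^2\le F$ on $\wt K$ and
\begin{itemize}
\item $G\equiv0$ at the branches over $E\setminus\{p\}$,
\item $G\equiv a$ at the branches of $Y_p'$ over $p$,
\item $G(\beta)=a$ at the branches $\beta$ of $Y_p$ over $p$.
\end{itemize}
On components not containing $p$, take $G=0$. If $p\in Z\subset Y'_p$, then
$a^2\le M\|F\|_Z$ for some real $M$. Take $G=a\rho_pU$ on $Z$, with $U$ from
Lemma~\ref{lem:Small} and $\delta$ small.

If $Z\subset Y_p$, write $e_ZF=\sum_jh_jg_j^2$ by Thm.~\ref{thm:Scheiderer},
allowing repetitions among the $h_j$. For each branch $\beta$ of $Z$ over $p$,
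choose $\rho_\beta\in\wt A_Z$ with $\rho_\beta(\beta)=1$ and $\rho_\beta\equiv0$
at all other branches over $E$. Put
\[
v_j=\sum_{\beta\colon h_j(\beta)>0}\frac{g_j(\beta)}a\,\rho_\beta,
\qquad u=\sum_jh_jv_j^2 .
\]
Then $u(\beta)=1$ for each $\beta$. The coefficients in $v_j$ lie in $B$, because
$h_j(\beta)g_j(\beta)^2\le a^2$. So $0\le u\le2N+1$ on $\wt K_Z$ for some
$N\in\N$. Take $G=\psi_N(u)\sum_jh_jv_jg_j$ on $Z$. Then $G(\beta)=a$, and the
Cauchy--Schwarz inequality and \eqref{eq:Psi} give
$G^2\le\psi_N(u)^2uF\le F$ on $\wt K_Z$.

It remains to see that $G$ is regular at $p$. We have
\[
G-a-\frac{F-a^2}{2a}=-\frac{(G-a)^2+(F-G^2)}{2a}.
\]
At a branch $\beta$ of $Y_p$ over $p$, the numerator on the right vanishes. It is
non-negative on $\wt K$, so its order is at least $k_\beta\ge c_\beta$. Thus $G$
agrees with $a+e_{Y_p}(F-a^2)/(2a)$ to order $c_\beta$ at every branch $\beta$
over $p$, and the latter function is regular at $p$ by (B3). So $G\in A_R$. At
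isolated points of $K$, the inequality $G^2\le F$ holds by construction.
\end{proof}

\begin{Lemma}\label{lem:Multiplier}
Let $Q$ be the set of all elements of $\wt A_R$ that are non-negative on $\wt K$
and vanish at the active branches over $E$. There is $w\in\wt A$, strictly
positive on $\wt K$, such that $wQ$ is a tame subset of $A_R$.
\end{Lemma}

\begin{proof}
Let $\beta\in\wt K_Z$ and $p=\pi(\beta)$. It suffices to find $s\in\wt A_Z$ with
$s(\beta)\ne0$ such that $s^2Q$ is tame, since by compactness a finite sum of
such $s^2$ is positive on $\wt K$. By Thm.~\ref{thm:Scheiderer}, each element of
$e_ZQ$ is a sum of terms $h_jg^2$, and these terms again lie in $Q$. Fix
$h=h_j\ne0$. The $g\in\wt A_Z\otimes R$ with $hg^2\in Q$ form an ideal
$\mathfrak n$. So it suffices to find $s$ such that
$\{s^2hg^2\mid g\in\mathfrak n\}$ is tame, and then to take the product of these
$s$ over all $j$.

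Suppose that $Z$ is non-singular at $p$. Choose $r\in\wt A_Z$ with $r(\beta)=1$
and $r\equiv0$ at all other branches over $E$. Then $r\wt A_Z\subset\R[Z]$, so for
every $g\in\wt A_Z\otimes R$ the function $rg$ is the restriction to $Z$ of some
$G\in A_R$. If $\ord_\beta(h)\ge c_\beta$, then $H=r^2h$ lies in $P$ and
$r^4hg^2=HG^2$, as desired. Otherwise $p\in E$, and $h(\beta)\ne0$ by (B1). Then
every $g\in\mathfrak n$ vanishes at $\beta$. Choose $t,r'\in\wt A_Z$ with
$\ord_\beta(t)=1$, $r'(\beta)\ne0$ and $r'\fm_\beta\subset t\wt A_Z$. The identity
$r'^2hg^2=(ht^2)(r'g/t)^2$ reduces us to the previous case, with $ht^2$ in place
of $h$.

Suppose that $Z$ is singular at $p$, with branches $\beta_1,\dots,\beta_n$ over
$p$. By (B2), $h$ has even order and positive leading coefficient at each
$\beta_i$. So there is $q\in\wt A_Z$ such that $h/q^2$ takes the value $1$ at each
$\beta_i$. For $g\in\mathfrak n$, the product $qg$ vanishes at each $\beta_i$.
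Choose $r\in\wt A_Z$ with $r(\beta_i)=1$ for all $i$, such that
$r^2h/q^2\in\wt A_Z$, and such that $r\equiv r^2h/q^2\equiv0$ at all other
branches over $E$. Put
\[
H=r^2h/q^2+(1-e_Z)\rho_p^2,\qquad G=rqg.
\]
Since $c_{\beta_i}=1$, we have $H-\rho_p^2\in\fc$ and $G\in\fc\otimes R$. Hence
$H\in P$, $G\in A_R$ and $r^4hg^2=HG^2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:Main}, sufficiency]
We show that $P_R$ is tame. Subtracting one square for each point of $E\cap K$ by
Lemma~\ref{lem:Square}, we need only consider those $F\in P_R$ that vanish on
$E\cap K$.

Take $w$ from Lemma~\ref{lem:Multiplier}. Its zeros are finitely many inactive
branches. Add their images to $E$, which does not change $E\cap K$ or $Q$.
Increase $\kappa$ so that it bounds the orders of these zeros, and choose the
$\rho_p$ anew. We will find $\Sigma$, in a tame set independent of $F$, such that
\begin{equation}\label{eq:Sigma}
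0\le\Sigma\le F\text{ on }\wt K,\qquad
\Sigma\equiv F\text{ at all inactive branches over }E.
\end{equation}
Then $F-\Sigma\in wQ$, which finishes the proof.

We first choose the weights. For $p\in E$ and a union of components
$X\subset Y'_p$, let $J_{p,X}$ be the ideal of elements of $A$ that are supported
on $X$ and vanish on $E\cap K$. Fix finitely many generators $z$ of each
$J_{p,X}$. Since $b_{X,p,\kappa}$ is positive at all active branches of $X$, the
functions
\[
H_z^\pm=\rho_p^2\,(Nb_{X,p,\kappa}\pm z)
\]
lie in $P$ for large $N$. They are supported on $X$. Moreover,
$H_z^\pm\equiv\pm z$ at the branches over $p$, and $H_z^\pm\equiv0$ at the other
branches over $E$. These finitely many weights do not depend on $F$.

Since $B$ has residue field $\R$, every finite-dimensional $\R$-subspace of $R$
has a basis of positive elements with distinct valuations. So we can write
$F=\sum_i\lambda_ia_i$ with $a_i\in A$ and $\lambda_i>0$, where each
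$\lambda_{i+1}/\lambda_i$ is infinitesimal. All $a_i$ vanish on $E\cap K$. By
looking at the first $a_i$ that is non-zero on a given component $Z$, we find a
real $M$ such that
\begin{equation}\label{eq:Sizes}
\lambda_i\le M\|F\|_Z\qquad\text{whenever }e_Za_i\ne0.
\end{equation}

Fix $i$ and $p\in E$, and let $X$ be the union of the components of $Y'_p$ on
which $a_i\ne0$. Then $\rho_pe_{Y'_p}a_i\in J_{p,X}$. This follows from (B3) if
$p\in K$, and from $e_{Y'_p}=1$ otherwise. Write this element as $\sum_zr_zz$ with
$r_z\in A$, and put
\[
\Theta=\tfrac14\sum_z\bigl(H_z^+(r_z+1)^2+H_z^-(r_z-1)^2\bigr)\in P.
\]
Let $U\in\wt A_R$ be given by Lemma~\ref{lem:Small} on the components of $X$, and
by $1$ on the others. Then $\rho_pU\in A_R$. Put
$\Sigma_{i,p}=\lambda_i\Theta\,(\rho_pU)^2$. We have
$\Sigma_{i,p}\equiv\lambda_ia_i$ at the inactive branches over $p$, all of which
lie on $Y'_p$, and $\Sigma_{i,p}\equiv0$ at the branches over $E\setminus\{p\}$.
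Since $\Theta$ is supported on $X$, \eqref{eq:Sizes} gives
$\Sigma_{i,p}\le M'\delta F$ on $\wt K$, with a real $M'$ independent of $\delta$.
For small $\delta$, the sum $\Sigma=\sum_{i,p}\Sigma_{i,p}$ satisfies
\eqref{eq:Sigma}.
\end{proof}

For the converse, we use the following elementary fact.

\begin{Lemma}\label{lem:Scaling}
Let $V$ be a finite-dimensional space of convergent real power series. Let
$\phi_\epsilon\in V$ be given for a sequence $\epsilon\searrow0$, with
$\phi_\epsilon(\epsilon s)$ uniformly bounded for $1\le s\le2$. Then each Taylor
coefficient of $s\mapsto\phi_\epsilon(\epsilon s)$ is bounded. Along a
subsequence, these series converge coefficientwise to a polynomial, and every
exponent occurring in it is the order of an element of $V$.
\end{Lemma}

\begin{proof}
Choose a basis $v_k=t^k+\cdots$ of $V$ with distinct orders $k$. The functions
$\epsilon^{-k}v_k(\epsilon s)$ converge to the linearly independent functions
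$s^k$, both coefficientwise and uniformly on $[1,2]$. So the coordinates of
$\phi_\epsilon(\epsilon s)$ with respect to them are bounded, and converge along
a subsequence.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:Main}, necessity]
Let $H_j$ be weights as in Def.~\ref{def:Bounds}. We may assume that $p$ is
singular on $C$ and not isolated in $K$. Let $\beta$ be an active branch over $p$,
lying on the component $Z$, and put $c=c_\beta\ge1$, $k=k_\beta$. Throughout, $L$
is an integer larger than $2\kappa$ and larger than all finite orders of the
weights at branches over $p$.

Each term $H_jG^2$ in a certificate of $F$ lies between $0$ and $F$ on $\wt K$. So
it vanishes on every component on which $F$ does, and its order at an active
branch is at least that of $F$. Consequently, $H_jG$ vanishes on the same
components and has at least half that order.

\smallskip
\emph{Step 1: All branches of $Z$ over $p$ are active.} Suppose that $\gamma$ is
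an inactive one. Let $I_L$ be the ideal of elements of $A$ that are supported on
$Z$ and have order at least $L$ at the active branches over $p$. The least order
at $\gamma$ of an element of $I_L$ is non-decreasing in $L$. It is at most
$c_\gamma$, as one sees from $I_L\cap\fc$. Take $L$ so large that it has reached
its final value $n$, and choose $f\in I_{2L}$ with $\ord_\gamma(f)=n$. For large
$N$, the function $F=\rho_p^2(f+Nb_{Z,p,L})$ lies in $P\cap I_{2L}$ and has order
$n$ at $\gamma$. Let $H_jG^2$ be a non-zero term in a certificate of $F$. Then
$H_jG\in I_L$, and $G(p)=0$ because $\ord_\beta(H_j)<2L$. So every term has order
greater than $n$ at $\gamma$, a contradiction.

\smallskip
We prepare the next two steps. Let $I$ be the ideal of all $F\in A$ with
$\ord_\gamma(F)\ge c_\gamma$ for all branches $\gamma\ne\beta$ over $p$. Then
\begin{equation}\label{eq:Gap}
\text{no element of $I$ has order $c-1$ at $\beta$.}
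\end{equation}
Otherwise, subtracting a real multiple of such an element would show that every
element of $\fm_\beta^{-1}\fc$ is regular at $p$, hence lies in $A$. This
contradicts the maximality of $\fc$.

Choose $t\in\wt A_Z$ of order $1$ at $\beta$ with $t^k\ge0$ on $\wt K$. (For
$k=1$, take a local parameter of the right sign and add a large multiple of the
sum of the squares of generators of $e_Z\fm_\beta$.) We expand functions at
$\beta$ as power series in $t$. Choose $\rho\in\wt A_Z$ with $\rho(\beta)=1$ and
of order at least $L$ at all other branches over $E$, and put
$\theta=\rho^2\psi_N(\rho^2)^2$. For large $N$ we have $0\le\theta\le1$ on $\wt K$
by \eqref{eq:Psi}. Also $\theta(\beta)=1$ and $\theta t^c\in\fc$.

We will use families $F_\epsilon\in P$, each contained in a finite-dimensional
space, such that $\epsilon^{-D}F_\epsilon(\epsilon s)$ converges to a polynomial
$f(s)$ of degree $D$, coefficientwise and uniformly on $[1,2]$. Write
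$F_\epsilon=\sum_jH_jG_{j,\epsilon}^2$ with all $G_{j,\epsilon}$ in a
finite-dimensional space $W$. For $e_ZH_j\ne0$, let $a_jt^{\nu_j}$ be the leading
term of $H_j$ at $\beta$, so that $a_j>0$. By Lemma~\ref{lem:Scaling}, we may pass
to a sequence $\epsilon\searrow0$ along which the limits
$g_j(s)=\lim\epsilon^{(\nu_j-D)/2}G_{j,\epsilon}(\epsilon s)$ exist and are
polynomials. Then
\begin{equation}\label{eq:Limit}
f=\sum_{j\colon e_ZH_j\ne0}a_js^{\nu_j}g_j^2 .
\end{equation}

\emph{Step 2: Some element of $A$ has order $1$ at $\beta$. If $Z$ has a second
branch over $p$, then $k=2$ and $c$ is odd.} Let $\nu\in\{c,c+1\}$ be the least
multiple of $k$ with $\nu\ge c$. Take
\[
F_\epsilon=\theta\,t^\nu(t-\epsilon)^{2c},\qquad f=s^\nu(s-1)^{2c}.
\]
Each summand in \eqref{eq:Limit} lies between $0$ and $f$ for $s\ge0$, so it is a
constant multiple of $f$. Choose $j$ with $g_j\ne0$. Up to a scalar,
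$g_j=s^\mu(s-1)^c$ with $\nu_j+2\mu=\nu$. By Step~1 and the choice of $\theta$, we
have $H_jG_{j,\epsilon}\in I$. So Lemma~\ref{lem:Scaling}, applied to
$I\cap H_jW$, and \eqref{eq:Gap} show that $s^{c-1}$ does not occur in
$s^{\nu_j}g_j=s^{\nu-\mu}(s-1)^c$. This forces $\nu-\mu\ge c$, hence $\mu\le1$.
Thus $g_j$ has a non-zero linear term, and $W$ contains an element of order $1$
by Lemma~\ref{lem:Scaling}. If $Z$ has a second branch over $p$, then
$H_jG_{j,\epsilon}^2$ has order at least $L$ there, so $G_{j,\epsilon}(p)=0$. Then
$\mu=1$ and $\nu=c+1$, which means that $k=2$ and $c$ is odd.

\smallskip
\emph{Step 3: We have $c\le k$.} Suppose that $c>k$. Let $D$ be the least multiple
of $k$ with $D>c$, so that $D<2c$, and take $L\ge2\kappa D$. Put
\[
f=(D-c)-Ds^c+cs^D,\qquad
F_\epsilon=\epsilon^D\bigl((1-\theta)f(0)+\theta f(t/\epsilon)\bigr).
\]
The inequality of arithmetic and geometric means gives $f(s)\ge0$ whenever
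$s^D\ge0$. Since $F_\epsilon-\epsilon^Df(0)$ is a multiple of $\theta t^c$, we get
$F_\epsilon\in P$. In \eqref{eq:Limit} there is an index $j$ with $\nu_j=0$ and
$g_j(0)\ne0$. We have $g_j(1)=0$ because $f(1)=0$, and $\deg(g_j)\le D/2<c$. So
some $s^i$ with $1\le i<c$ occurs in $g_j$.

We claim that the Taylor coefficients of $G_{j,\epsilon}$ of order less than
$\kappa$ at any branch $\gamma\ne\beta$ over $p$ are $O(\epsilon^{(D-1)/2})$. Note
that $H_j(p)>0$. If $\gamma$ lies on a component $Z_1\ne Z$, then
$H_jG_{j,\epsilon}^2\le\epsilon^Df(0)$ on $\wt K_{Z_1}$. The claim follows, since
the maximum of $\sqrt{H_j}\,|G|$ on $\wt K_{Z_1}$ is a norm on $e_{Z_1}W$. If
$\gamma$ lies on $Z$, it is active by Step~1. With a local parameter $t'$ at
$\gamma$, we have $G_{j,\epsilon}^2=O(\epsilon^D+|t'|^L)$ on $\wt K$ near $\gamma$.
Apply Lemma~\ref{lem:Scaling} to $\epsilon^{-D/2}G_{j,\epsilon}$ at the scale
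$\epsilon^{D/L}$. It shows that the coefficient of order $l$ is
$O(\epsilon^{D/2-lD/L})$, which proves the claim.

By Step~2 and \eqref{eq:Gap}, every element of the ideal $I$ has order at least
$c$ at $\beta$. So on $A$, the coefficient of $t^i$ at $\beta$ is a linear
function of the coefficients estimated in the claim. The coefficient of $s^i$ in
$\epsilon^{-D/2}G_{j,\epsilon}(\epsilon s)$ is therefore $O(\epsilon^{i-1/2})$ and
tends to $0$, a contradiction.

If $\beta$ is the only branch of $Z$ over $p$, then $Z$ is non-singular at $p$ by
Step~2. Since $\beta$ was any active branch over $p$, Steps 1--3 prove (B1) and
(B2).

\smallskip
\emph{Step 4: Condition {\rm(II)} holds.} Write $Y=Y_p$ and $Y'=Y'_p$, and suppose
that $(Y\cdot Y')_p\ge2$. Then there are a derivation
$\partial\colon\sO_{C,p}\to\R$ at $p$ that vanishes on $(I_Y+I_{Y'})\sO_{C,p}$,
and an element $\ell\in A$ with $\ell(p)=0$ and $\partial\ell=1$. If $H\in P$ and
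$H(p)=0$, then $e_YH$ is regular at $p$ by (B1) and (B2). Hence
$\partial H=\partial(e_YH)+\partial(e_{Y'}H)=0$. In the same way, $e_Y\ell^2$ and
$b_{Y',p,\kappa}$ are regular at $p$ and are annihilated by $\partial$. For a fixed
large $N$, put
\[
F_\epsilon=\rho_p^2\bigl(\epsilon^2-2\epsilon\ell+e_Y\ell^2
+\epsilon Nb_{Y',p,\kappa}\bigr)\in P .
\]
Then $F_\epsilon(p)=\epsilon^2$ and $\partial F_\epsilon=-2\epsilon+O(\epsilon^2)$,
and $F_\epsilon=O(\epsilon)$ on $K\cap Y'$.

Write $F_\epsilon=\sum_jH_jG_{j,\epsilon}^2$ with all $G_{j,\epsilon}$ in a
finite-dimensional space. If $H_j(p)=0$, then $\partial(H_jG_{j,\epsilon}^2)=0$. If
$H_j(p)>0$, then $G_{j,\epsilon}(p)=O(\epsilon)$, and as in Step~3 the restrictions
of $G_{j,\epsilon}$ to the components of $Y'$ through $p$ are
$O(\epsilon^{1/2})$. These restrictions determine $\partial G_{j,\epsilon}$
linearly. Hence $\partial F_\epsilon=O(\epsilon^{3/2})$, a contradiction.
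\end{proof}

\begin{Cor}\label{cor:Putinar}
For a compact semi-algebraic set $K\subset\R^n$, the following are equivalent.
\begin{enumerate}
\item There are polynomials $h_1,\dots,h_m$, non-negative on $K$, such that every
polynomial $f$ that is strictly positive on $K$ equals $\sum s_jh_j$ with sums of
squares $s_j$ whose degrees are bounded in terms of $\deg(f)$.
\item The same holds for all $f$ that are non-negative on $K$.
\item We have $\dim(K)\le1$, and {\rm(I)} and {\rm(II)} hold on the
one-dimensional part of the Zariski closure of $K$.
\end{enumerate}
\end{Cor}

\begin{proof}
We may work modulo the vanishing ideal of $K$, since its generators can be added
to the weights with both signs. Assume (1), let $f\ge0$ on $K$, and take
certificates $f+\epsilon=\sum h_jg_{j,\epsilon}^2$ with all $g_{j,\epsilon}$ in a
finite-dimensional space $W$. The maximum of $\sqrt{h_j}\,|g|$ on $K$ is a norm on
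$W/\{g\mid h_jg=0\}$, and the $g_{j,\epsilon}$ are bounded in it. Passing to a
limit gives (2). The converse is clear. By \cite[Thm.~5.4]{Sch05}, a finitely
generated quadratic module that describes a set of dimension at least two and
contains all polynomials non-negative on it is not stable. So (2) implies
$\dim(K)\le1$. Components of dimension $0$ only contribute direct factors $\R$ to
the coordinate ring, and Thm.~\ref{thm:Main} gives the equivalence of (2) and (3).
\end{proof}

\section{Positivity in $\sC^r(\Delta)$}\label{sec:splines}

Let $\Delta=[x_0,x_e]$, with knots $x_0<\dots<x_e$ and $e\ge2$. The algebra
$\sC^r(\Delta)$ is the coordinate ring of a chain of $e$ affine lines, in which
consecutive lines meet with multiplicity $r+1$ at an endpoint of their intervals.
So Thm.~\ref{thm:Main} excludes degree bounds for $r\ge1$. The next result
measures this failure and decides finite generation. Together with Plaumann's
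theorem for $r=0$, it proves the first theorem of the introduction. Let
$B_i=T_{i-1}T_i$ be the product of the tent functions at $x_{i-1}$ and $x_i$, and
put $t=x-x_1$, $t_+=\max(t,0)$.

\begin{Thm}\label{thm:Splines}
Let $r\ge1$.
\begin{enumerate}
\item If $r$ is odd, every non-negative $F\in\sC^r(\Delta)$ can be written as
\[
F=S+S'\,(x-x_0)(x_e-x)+\sum_{i=1}^e\bigl(S_iB_i^{r+1}+S_i'B_i^{r+2}\bigr)
\]
with sums of squares $S,S',S_i,S_i'$ in $\sC^r(\Delta)$.
\item If $r$ is even, then for any finite set of non-negative weights in
$\sC^r(\Delta)$, the spline $t^r(1-N|t|)^2$ has no certificate once $N$ is large.
\item For any finite set of non-negative weights in $\sC^r(\Delta)$ there is
$\eta>0$ such that, for $0<\epsilon<\eta$, every certificate of the non-negative
spline
\[
F_\epsilon=\epsilon^{r+2}-(r+2)\,\epsilon\,t_+^{r+1}+(r+1)\,t_+^{r+2}
\]
involves a square of degree at least $\eta\,\epsilon^{-1/2}$.
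\end{enumerate}
\end{Thm}

\begin{proof}
(1) Call $F$ \emph{flat} at a knot if its Taylor polynomial of degree $r$ there is
zero. If $F$ is flat at all knots, then $F=\sum B_i^{r+1}f_i$ with polynomials
$f_i\ge0$ on $[x_{i-1},x_i]$. On that interval, $f_i=S_i+S'_iB_i$ with sums of
squares of polynomials $S_i,S_i'$ \cite[Thm.~2.4]{Pl}, and we are done.

It therefore suffices to find, for a given knot $v$, a spline $G\in\sC^r(\Delta)$
and $H\in\{1,(x-x_0)(x_e-x)\}$ such that $F-HG^2$ is non-negative and flat at $v$.
Flatness at other knots is preserved, since $0\le F-HG^2\le F$.

Let $\tau\ne0$ be the Taylor polynomial of degree $r$ at $v$, and put
$u=(x-v)^{r+1}$. Since $r$ is odd, we have $u\ge0$ and $F\ge\tau-Nu$ for some $N$.
If $\tau$ has even order at $v$, take $H=1$. Otherwise $v$ is an endpoint, and we
take $H=(x-x_0)(x_e-x)$. The power series $(\tau-(N+1)u)/H$ at $v$ has even order
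and positive leading coefficient. Truncating its square root gives a polynomial
$g$ with
\[
Hg^2=\tau-(N+1)u+O(|x-v|^{r+2}).
\]
In particular, $Hg^2\le F$ near $v$.

Let $\Delta_v$ be the union of the one or two intervals adjacent to $v$. Since
$\tau\ne0$, the function $F$ has finitely many zeros on $\Delta_v$. Let $y$ run
through those other than $v$ and through the knots adjacent to $v$. Fix
$n>\max(r,\deg F)$, and put
\[
G=g\cdot\prod_y\Bigl(1-\frac u{u(y)}\Bigr)^n\cdot
\Bigl(1-\frac u{(x_e-x_0)^{r+1}}\Bigr)^l
\]
on $\Delta_v$ and $G=0$ elsewhere. Then $G\in\sC^r(\Delta)$, and $F-HG^2$ is flat
at $v$. For $l=0$, the quotient $HG^2/F$ is bounded on $\Delta_v$ and at most $1$
near $v$. So it is at most $1$ on all of $\Delta_v$ for large $l$.

\smallskip
(2) Expand splines in powers of $t$ on both sides of $x_1$. Let $\lambda(F)$ be the
coefficient of $t^r$. Let $J(F)$ be the coefficient of $t^{r+1}$ on the right minus
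that on the left. Then $J(FG)=J(F)G(x_1)+F(x_1)J(G)$. If $H\ge0$ and
$H=O(|t|^{r+1})$, then $J(H)\ge0$, because $r+1$ is odd. So there is $M>0$ such
that $J(H)\ge-M\lambda(H)$ for each of the finitely many weights with $H=O(t^r)$.

Let $HG^2$ be a term in a certificate of $F=t^r(1-N|t|)^2$. Then $HG^2=O(t^r)$ and
$\lambda(HG^2)\ge0$. In particular $H(x_1)G(x_1)=0$, so $J(HG^2)=J(H)G(x_1)^2$. If
$G(x_1)\ne0$, then $H=O(t^r)$ and $\lambda(HG^2)=\lambda(H)G(x_1)^2$. Whether or
not $G(x_1)$ vanishes, we obtain $J(HG^2)\ge-M\lambda(HG^2)$. Summing over all
terms gives $-4N=J(F)\ge-M$.

\smallskip
(3) We have $F_\epsilon\ge0$ as in Step~3 above, and $F_\epsilon$ vanishes at
$t=\epsilon$. Use $t$ as the variable. Choose $\delta>0$ such that $x_1$ is the
only knot in $|t|\le\delta$, and such that all weights that are positive at $t=0$
are positive on this interval. Let $\epsilon\le\delta$. In what follows, $a>0$ and
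all implied constants depend only on $r$, $\delta$ and the weights.

Take a certificate of $F_\epsilon$ in which splines of degree at most $n$ are
squared, where $n\ge1$. We may assume $n^2\epsilon\le1$. The terms belonging to
one of the weights contribute a fixed fraction of $F_\epsilon(0)$. After an
orthogonal change of the splines squared in these terms, one of them satisfies
\[
G(0)\ge a\,\epsilon^{(r+2)/2},\qquad G^2=O(F_\epsilon)\text{ on }[-\delta,\delta].
\]
In particular, $G(\epsilon)=0$. On $[0,\delta]$, write
$G=\sum_{i\le r}\gamma_it^i+t^{r+1}q(t)$. The $\gamma_i$ are also Taylor
coefficients of $G$ on $[-\delta,0]$, where $G=O(\epsilon^{(r+2)/2})$. Markov's
inequality states that $\max|h'|\le2n^2\delta^{-1}\max|h|$ for a polynomial $h$ of
degree at most $n$ on an interval of length $\delta$. It gives
$\gamma_i=O(n^{2i}\epsilon^{(r+2)/2})$.

On $[\delta/(4n^2),\delta]$ we have $\epsilon=O(t)$, hence $G=O(t^{(r+2)/2})$ and
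\[
q=O\bigl(t^{-r/2}+n^{2r+2}\epsilon^{(r+2)/2}\bigr)=O(n^r).
\]
By Markov's inequality again, the maximum of $|q|$ on $[0,\delta]$ is at most
twice its maximum on this smaller interval. Dividing the equation $G(\epsilon)=0$
by $\epsilon^{(r+2)/2}$ now gives $a=O\bigl(n^2\epsilon+(n^2\epsilon)^{r/2}\bigr)$.
So $n^2\epsilon$ is bounded away from zero.
\end{proof}

We close with some instances of Thm.~\ref{thm:Main} for ordinary polynomials.

\begin{Examples}
\begin{enumerate}
\item Let $K\subset\R^2$ be a finite union of segments, and let $n_p$ be the number
of lines through $p$ that are spanned by these segments. Each such line meets the
union of the others with multiplicity $n_p-1$. So $K$ admits degree bounds if and
only if, at each $p\in K$, either $n_p\le2$, or $n_p=3$ and $K$ contains a
neighbourhood of $p$ on all three lines. In particular, a segment can destroy
degree bounds from a distance, if its line passes through a crossing of two others.

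\item Let $K\subset\R^n$ be a union of segments $[-v_i,v_i]$ with distinct
directions. The multiplicity of the $i$-th line with the others is the least
degree of a form that vanishes at all $v_j$ except $v_i$. So $K$ admits degree
bounds if and only if the $v_i$ impose independent conditions on quadratic forms.
This allows up to $\binom{n+1}2$ segments. For segments $[0,v_i]$ on distinct
lines, the condition is that the $v_i$ be linearly independent.

\item The union of two tangent circles admits degree bounds, by case (b). The
union of a non-circular ellipse and one of its osculating circles does not. On the
nodal cubic $y^2=x^2(x+1)$, the loop $-1\le x\le0$ does not admit degree bounds,
while the larger set $-1\le x\le1$ does, by case (c).
\end{enumerate}
\end{Examples}

\end{document}
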